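# Asynchronous Decentralized SGD with Dimension-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization and local steps both reduce the communication of decentralized SGD, and they can be combined in the asynchronous gossip model. For general smooth objectives, however, known methods still move on the order of $d$ bits per node for each unit of progress, where $d$ is the number of parameters. We show that, when all nodes can read the training set, the necessary communication is governed by the *spectrum of the gradient noise*.

Our algorithm, *ReplaySGD*, sends sample indices and a few coefficients, and the receivers recompute the named gradients. Suppose that all but a $1/n$ fraction of the noise variance lies in $k$ directions, where $k$ is at most the local batch size. The directions may be unknown and may change from point to point. Then $n$ nodes on an expander obtain near-linear speedup on any smooth non-convex objective with $\tilde O(k)$ bits per node per model update, with no dependence on $d$.

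We also prove a lower bound against all randomized protocols. In high dimension, and under a mild condition on the spectrum, the two bounds determine the optimal trade-off between nodes, local steps and message length up to logarithmic factors.

## 1 Introduction

Data-parallel training is limited by the cost of keeping the nodes' models close to each other. Three standard remedies are to quantize messages [2], to compute several gradients between messages [20], and to replace global rounds by random pairwise interactions [8].

Nadiradze, Sabour, Davies, Li and Alistarh [17] showed that the three are compatible. Their algorithm, SwarmSGD, has linear speedup on non-convex objectives in the asynchronous gossip model. On regular expanders it sends $O(d+\log T)$ bits in each of its $T$ interactions, because a node can use its own model as a key for decoding its partner's.

This leaves open how far the savings can be pushed together. If a node may compute $H$ gradients and exchange $B$ bits per interaction, how fast can $n$ nodes train? The known negative results suggest that $d$ bits per unit of progress is a barrier. For methods based on random sparsification, Tyurin [21] shows that one must essentially either pay this cost or give up the speedup.

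The basic setting of [17] has a resource that these methods do not use: every node can sample from the whole training set. A node can therefore *name* a gradient with a few bits, and anyone holding the same model can recompute it. Recomputing the entire batch would cancel the speedup, so the question is how little recomputation is enough.

**Our Contribution.** We answer both questions. Let $f$ be $L$-smooth with initial gap $\Delta$, and let the $j$-th eigenvalue of the noise covariance be at most $\nu_j$ at every point. For a target gradient norm $\varepsilon$, put

$$K=\frac{L\Delta}{\varepsilon^2},\qquad N_k=\frac1{\varepsilon^2}\sum_{j>k}\nu_j,\qquad N=N_0 .$$

Large-batch SGD takes about $K$ steps with batch size $N$. Under the conditions of Corollary 4.3, we prove that the optimal parallel time on a regular expander is, up to logarithmic factors,

$$K\Big(1+\frac{N}{nH}+\Lambda\Big),\qquad 
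\Lambda=\min\Big\{\frac dB,\ \min_{k\ge0}\Big(\frac{k}{\min\{B,H\}}+\frac{N_k}{H}\Big)\Big\}.\tag{1}$$

The option $d/B$ corresponds to sending quantized vectors, and $k=0$ corresponds to running SGD alone. The values $k>0$ give a new family of algorithms whose cost does not involve $d$. They assume nothing about $f$ beyond smoothness, and they do not need to know the eigenvectors.

In these algorithms, the nodes split a large batch and use gossip to elect about $k$ samples whose gradients span most of its variation. Everyone recomputes these gradients, which gives the nodes a common subspace without any $d$-dimensional vector being sent. Inside the subspace, they average the large batch by gossip. Outside it, the variance is small, so a small common batch suffices.

The lower bound allows arbitrary encodings, arbitrary query points, shared randomness, and free choice of the sample in each query. It uses a new hard function with a narrow descent path, together with a dataset that realizes a prescribed noise spectrum.

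**Related Work.** Dimension-free communication is known under structural assumptions on the objective. Acharya et al. [1] treat linear models, and CORE [25] uses shared random projections when the Hessian has small nuclear norm. Our assumption concerns only the noise, for which decaying spectra have been reported in deep networks [24].

Several earlier methods let the receiver reconstruct an update. Hanna et al. [13] send quantized data points, and zeroth-order methods send random seeds [19]. Replacing a mean by a few weighted samples is the subject of gradient coresets [15], kernel quadrature [5] and low-rank thinning [10], and the last two have spectral guarantees.

Our election step is the adaptive sampling of Deshpande, Rademacher, Vempala and Wang [12]. Distributed versions such as [7] transmit the selected vectors. Treating a dominant subspace accurately and sampling the remainder is also the idea behind Hutch++ [14]. Encoding relative to a key follows [11, 17]. Our gossip primitives adapt randomized averaging [8], minimum propagation [16] and phase clocks [3].

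Our lower bound builds on the randomly rotated chains of Carmon et al. [9] and Arjevani et al. [4], and on the depth argument of Woodworth et al. [23]. Cutting an execution into windows and enumerating the information that enters a window is a classical technique for time–space trade-offs [6]. The closest communication lower bounds are Tyurin's [21, 22], which we discuss in Appendix A.

## 2 Preliminaries

**The Distributed System Model.** There are $n\ge2$ nodes on a connected $\rho$-regular graph. Let $\lambda_2$ be the spectral gap of its Laplacian and put $\gamma=\lambda_2/\rho$, so that $n^{-3}\le\gamma\le2$. The graph is an *expander* if $\gamma=\Omega(1)$.

Each *step* independently selects a uniformly random initiator and a uniformly random neighbor. The initiator makes up to $H$ adaptive gradient queries. Then each of the two nodes sends the other $B$ bits, possibly interactively. *Parallel time* is the number of steps divided by $n$.

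Nodes have identifiers and a common random seed, and they know the problem parameters. They have no common clock. Local arithmetic is exact and is not charged, although Remark B.3 bounds it for our algorithm.

**Stochastic Optimization.** The dataset is indexed by $[M]$. In a query, a node chooses $x\in\mathbb R^d$ and $\xi\in[M]$, and receives a vector $g(x,\xi)$. The map $g$ is the same at all nodes. We assume the following.

1. **Smoothness.** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Unbiasedness.** For uniform $\xi$ and every $x$, $\mathbb E\,g(x,\xi)=\nabla f(x)$.
3. **Noise Spectrum.** For every $x$ and $j$, the $j$-th largest eigenvalue of the covariance of $g(x,\xi)$ is at most $\nu_j$, where $\nu_1\ge\dots\ge\nu_d\ge0$.

Thus the variance is at most $\varepsilon^2N$. A protocol *succeeds* if node 1 outputs a point with $\|\nabla f(x)\|\le\varepsilon$.

We assume $K,N\ge1$. The letters $c,C$ denote positive absolute constants. We write $\ell_0=\lceil\log_2(nKN)\rceil$ and $\ell=\lceil C_0\ln(nKNd)\rceil$, where $C_0$ is a sufficiently large absolute constant.

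**Communication Primitives.** The algorithm uses three collective operations. As in [17], the initiator implements each interaction by reading and writing its partner's buffer, and no node waits for another.

**Lemma 2.1.** *Let $Z\ge n$ and $B\ge C\log Z$. Fix a list of at most $Z$ operations of the following kinds, each of size $X\le Z$.*

- *Compute$(X)$: every node makes up to $X$ queries.*
- *Min$(X)$: every node holds $X$ integers in $[-Z,Z]$, and all learn the entrywise minimum.*
- *Avg$(X)$: every node holds $X$ reals in $[-Z,Z]$, and all learn the same vector, which is within $1$ of the mean in each entry.*

*With probability at least $0.99$ over the schedule, the list is executed correctly for all inputs. With $A=\Theta(\gamma^{-1}\log Z)$, a Compute operation takes parallel time $O(A+X/H)$, and each other operation takes $O(A(1+X\log Z/B))$.*

*Proof.* Let $A=\lceil C'\gamma^{-1}\log Z\rceil$, and call any $nA$ consecutive steps a *block*. We need two properties of a block.

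(i) Every node initiates between $A/2$ and $2A$ steps.

(ii) The product $\mathsf W$ of the block's pairwise averaging matrices satisfies $\|\mathsf W-\frac1n\mathbf 1\mathbf 1^\top\|_F\le1/(5nZ)$.

By Chernoff's bound, (i) fails with probability at most $2ne^{-A/8}$. For (ii), take $z\in\mathbb R^n$ and let $\Gamma=\sum_i(z_i-\bar z)^2$. One averaging step lowers $\Gamma$ in expectation by

$$\frac1{n\rho}\sum_{\{i,j\}\text{ an edge}}(z_i-z_j)^2\ge\frac\gamma n\Gamma .$$

Hence $\mathbb E\|\mathsf W-\frac1n\mathbf 1\mathbf 1^\top\|_F^2\le ne^{-\gamma A}$. For large $C'$, Markov's inequality and a union bound give (i) and (ii) for all blocks in the first $50Z^2nA$ steps, with probability $0.99$. By (ii), all entries of $\mathsf W$ are positive, so every block contains a time-ordered path between any two nodes.

Split the operations into at most $2Z^2$ *phases*. A phase handles either up to $\lceil A/2\rceil H$ queries per node, or as many $O(\log Z)$-bit integers as fit in $B/2$ bits. Each buffer holds a phase number and a payload, and the payload is emptied whenever the phase number changes. The rules are as follows.

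- At its first activation in a phase, a node loads its input into the payload.
- Interacting nodes both adopt the larger phase number. If their numbers were equal and both payloads are loaded, the payloads are combined entrywise. For a minimum, both take the smaller entry. For an average, they take the floor and the ceiling of the mean.
- At every activation, a node saves a private copy of its loaded payload. The last copy is its result for the phase.
- After $10A$ activations without a change of phase number, a node increments the number.

Consider the four blocks after a phase number first appears. By (i), no larger number appears during them. All nodes enter the phase in the first block. They load their inputs, or make their queries, in the second. The payloads mix in the third, and every node saves its result in the fourth. By (i) again, the next phase appears within 20 blocks. This proves the time bounds and the correctness of Compute and Min.

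For Avg, multiply the inputs by $4nA$ and round them to integers, which have magnitude at most $5nAZ$. Combining payloads preserves their sum and never enlarges their range. Averaging is non-expansive in the maximum norm, so rounding contributes at most $nA/2$ during the third block. After that block, every entry differs from the scaled mean by at most

$$\frac12+\frac{nA}2+\frac{\sqrt n\cdot5nAZ}{5nZ}\le2nA .$$

A minimum phase applied to these results makes them identical. Dividing by $4nA$ completes the operation. ∎

## 3 The ReplaySGD Algorithm

The algorithm has an integer parameter $0\le k\le N$. Set

$$Q=n\lceil100N/n\rceil,\qquad Q'=\lceil100(1+N_k)\rceil,\qquad \tau=\lceil\log_2(2N)\rceil,\qquad K'=\lceil100K\rceil .$$

**Algorithm 1 (ReplaySGD).** All nodes start from $x_0=0$. For $t=0,\dots,K'-1$:

1. **Large batch.** The seed specifies independent uniform samples $\xi_0,\dots,\xi_Q$. Write $g_a=g(x_t,\xi_a)$. The positions $1,\dots,Q$ are split equally among the nodes. Node $i$ computes its own gradients and their mean $\bar g^{\,i}$. Every node computes $g_0$ and sets $V=\operatorname{span}(g_0)$.
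2. **Election.** Repeat $\tau$ times. Give each position $a\in[Q]$ exactly $1+\lfloor\operatorname{dist}(g_a,V)^2/\varepsilon^2\rfloor$ tickets. Hold $2(k+1)$ independent lotteries, each won by a uniformly random ticket. Every node recomputes the winning gradients and adds them to $V$.
3. **Key.** The seed specifies $Q'$ independent uniform positions in $[Q]$. Every node recomputes these gradients and their mean $y$.
4. **Averaging.** All nodes apply Gram–Schmidt to the same list of vectors, and so obtain the same orthonormal basis of $V$. Node $i$ writes $\Pi_V(\bar g^{\,i}-y)$ in this basis, where $\Pi_V$ is the orthogonal projection. The nodes average the coordinates and obtain a common vector $z\in V$ within distance $\varepsilon/10$ of the exact average.
5. **Update.** Every node sets $x_{t+1}=x_t-(y+z)/L$.

The output is $x_t$ for a uniform $t\in\{0,\dots,K'-1\}$ specified by the seed.

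**The Communication Procedure.** In a lottery, each ticket draws a uniform number in $[0,1]$. Each node submits the first $O(\ell_0)$ bits of its smallest number, followed by that ticket's position. One Min operation runs all $2(k+1)$ lotteries of a round. Step 4 is one Avg operation of size $1+2(k+1)\tau$, padded with zeros if necessary. Subtracting the key $y$ makes the range of the coordinates depend only on the noise, so no bound on $\|\nabla f\|$ is needed.

**Exact Agreement.** All nodes compute the update from the same data. Their models are therefore identical in every iteration, although no model is ever sent. This is what allows a sample index to stand for a gradient.

**The Dense Variant.** When messages are long, we skip Steps 2 and 3 and take $V=\mathbb R^d$ and $y=g_0$. This is quantized large-batch SGD implemented by gossip.

## 4 The Convergence and Optimality of ReplaySGD

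**Theorem 4.1.** *Let $0\le k\le N$ and $B\ge C\ell_0$. With probability at least $4/5$, all nodes running Algorithm 1 output the same point $x$ with $\|\nabla f(x)\|\le\varepsilon$, within parallel time*

$$O\Big(K\Big[\frac N{nH}+\frac{k\ell_0+N_k}{H}+\frac{\ell_0^2}{\gamma}\Big(1+\frac{k\ell_0}B\Big)\Big]\Big).$$

*If $B\ge C\ell$, the dense variant does so within parallel time $O\big(K\big[\frac N{nH}+\frac\ell\gamma(1+\frac{d\ell}B)\big]\big)$.*

**Theorem 4.2.** *Fix any connected regular graph, any spectrum $\nu$, and integers $B,H\ge1$. Suppose that $K\ge C$, $d\ge CK\ell+N$ and $H\le cN_\ell/\ell$. Every randomized protocol that succeeds with probability at least $2/3$ on all instances satisfying Assumptions 1–3 needs parallel time*

$$\Omega\Big(K\Big[1+\frac{N_\ell}{nH}+\frac{\Lambda}{\ell^2}\Big]\Big),$$

*where $\Lambda$ is defined in (1). This holds even if the nodes know the whole schedule and every query also returns $f(x)$.*

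The inner minimum in (1) is attained at some $k\le N$, since any larger $k$ is worse than $k=0$. The two theorems therefore combine as follows.

**Corollary 4.3.** *Assume the conditions of Theorem 4.2. Suppose also that the graph is an expander, $B\ge C\ell$, and $N_\ell\ge N/\ell^{O(1)}$. Then the optimal parallel time equals (1) up to a factor $\ell^{O(1)}$.*

**Discussion.** The term $KN/(nH)$ in Theorem 4.1 is the time of sequential SGD divided by $n$. It carries no logarithm and no graph parameter. The remaining terms pay for recomputation and for gossip, and none of them involves $d$.

When $B\ge H$, the inner minimum in (1) equals $d_\varepsilon/H$, where

$$d_\varepsilon=\min_k(k+N_k)=\sum_j\min\{1,\nu_j/\varepsilon^2\}$$

is the effective dimension of the noise at accuracy $\varepsilon$. For example, take one gradient and $O(\ell_0)$ bits per interaction. On an expander, the time is $O(K[N/n+\ell_0^2(1+d_\varepsilon)])$. The speedup is then linear up to roughly $N/(1+d_\varepsilon)$ nodes. By Theorem 4.2, going substantially further requires enough bandwidth to deliver $\tilde\Omega(d)$ bits to a node in a $1/K$ fraction of the running time.

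The condition $N_\ell\ge N/\ell^{O(1)}$ says that the first few bounds $\nu_j$ do not account for nearly all of the variance. It holds for flat and power-law spectra. Any spectrum satisfies it after $\nu_2,\dots,\nu_{2\ell}$ are raised to $\nu_1$, and this changes (1) by a factor $O(\ell)$.

Both spectral decay and replay are needed for the gain. For a flat spectrum with $d\ge N$, we have $\Lambda=\min\{d/B,N/H\}$. If nodes cannot choose their samples, essentially the same lower bound holds whatever the decay (Remark B.8).

**Proof Overview.** For the upper bound, each election round halves the excess energy of the batch outside $V$. After $\tau$ rounds, the energy outside $V$ is $O(\varepsilon^2(1+N_k))$, and the key batch averages it down to $O(\varepsilon^2)$.

For the lower bound, we hide $\Theta(K)$ orthonormal vectors $u_1,u_2,\dots$. The function reveals $u_{p+1}$ only near $u_1+\dots+u_p$. Each $u_p$ is a weighted sum of hidden pieces, and a sample exposes a random subset of the pieces. We show that a *single machine* with few queries is exponentially unlikely to locate $u_p$. The probability is small enough to survive a union bound over every message sequence a node could receive in a short window. Hence the whole network advances by at most one vector per window.

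**Power-Law Noise.** For polynomially decaying spectra, the trade-off has a threshold in the number of nodes.

**Corollary 4.4.** *Let $\nu_j=\nu_1j^{-\alpha}$ for a fixed $\alpha>1$, and let $H=N/n$. Under the conditions of Corollary 4.3, the optimal parallel time is*

$$\tilde\Theta\Big(K\Big[1+\min\Big\{\frac dB,\ \Big(\frac{n}{\min\{B,N/n\}^{\alpha-1}}\Big)^{1/\alpha}\Big\}\Big]\Big).$$

Here near-linear speedup means time $\tilde O(K)$. Up to logarithmic factors, the required message length is $n^{1/(\alpha-1)}$ as long as $n\le N^{1-1/\alpha}$. Beyond that number of nodes, it jumps to $d$.

## 5 Conclusions and Future Work

When the training set is shared, recomputation can replace communication, and the noise spectrum determines how much of each is needed. We have identified this trade-off up to logarithmic factors on regular expanders, in high dimension.

Three limitations remain. On poorly connected graphs, our bounds differ by a factor $1/\gamma$. The hard stochastic gradients are general unbiased vector fields, as the standard oracle model permits, and we do not show that they can be taken to be gradients of smooth per-sample losses. Finally, we have not tested ReplaySGD experimentally. An implementation would need gradient computations that are reproducible across nodes.

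## Appendix A. Detailed Analytical Comparison

### A.1 Comparison with SwarmSGD

SwarmSGD [17] uses messages of length at least proportional to $d$, and its quantized analysis assumes a bounded second moment. Theorem 4.1 needs neither. On the other hand, SwarmSGD covers heterogeneous data and irregular graphs, while ReplaySGD relies on a shared dataset and a shared seed. Theorem 4.2 applies to any use of the $H$ local queries, including local SGD steps, and to any decoding rule, including decoding with keys.

### A.2 Comparison with Bandwidth Lower Bounds

In our units, and ignoring logarithms, the communication term in [21] is $K\min\{d/B,N/H\}$. The paper [22] extends it to networks with arbitrary bandwidths. Both results concern zero-respecting methods whose messages are subsets of coordinates chosen independently of the data, and both constrain the noise only through its variance. Formula (1) reduces to this term for a flat spectrum. For decaying spectra, it can be smaller by polynomial factors. There is no conflict, because sample indices are not messages of the kind those papers allow.

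### A.3 Comparison with CORE

The non-convex guarantee of CORE [25] assumes a Lipschitz Hessian, and it gains when the Hessian's nuclear norm is much smaller than $dL$. ReplaySGD allows all $d$ eigenvalues of the Hessian to have magnitude $L$. The two assumptions are incomparable, and CORE does not need shared data.

## Appendix B. The Complete Analysis

### B.1 Properties of the Gradient Estimator

Fix an iteration. For a subspace $V$, let

$$\operatorname{res}(V)=\frac1Q\sum_{a=1}^Q\operatorname{dist}(g_a,V)^2,\qquad \operatorname{res}^*=\min_{\dim V\le k+1}\operatorname{res}(V).$$

The next lemma is the adaptive sampling bound of [12]. We include the proof because our sampling probabilities are rounded.

**Lemma B.1.** *If one election round takes $V$ to $V'$, then, given the batch and $V$,*

$$\mathbb E\operatorname{res}(V')\le\operatorname{res}^*+\tfrac12\big(\operatorname{res}(V)+\varepsilon^2\big).$$

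*Proof.* Let $e_a=g_a-\Pi_Vg_a$. The number of tickets of position $a$ lies between $\|e_a\|^2/\varepsilon^2$ and $1+\|e_a\|^2/\varepsilon^2$. So its probability $p_a>0$ of winning a lottery satisfies

$$\|e_a\|^2/p_a\le Q(\operatorname{res}(V)+\varepsilon^2).$$

Let $\mathsf G$ be the matrix with columns $g_1,\dots,g_Q$. Let $z_1,\dots,z_r\in\mathbb R^Q$ be its top $r=\min\{k+1,Q\}$ right singular vectors. If the winners are $a_1,\dots,a_{2(k+1)}$, define

$$y_j=\Pi_V\mathsf Gz_j+\frac1{2(k+1)}\sum_{i}\frac{z_j(a_i)}{p_{a_i}}\,e_{a_i}\ \in V'.$$

Then $\mathbb Ey_j=\mathsf Gz_j$, and by independence

$$\mathbb E\|y_j-\mathsf Gz_j\|^2\le\frac1{2(k+1)}\sum_a\frac{z_j(a)^2\|e_a\|^2}{p_a}\le\frac{Q(\operatorname{res}(V)+\varepsilon^2)}{2(k+1)} .$$

The columns of $\sum_jy_jz_j^\top$ lie in $V'$. Therefore

$$Q\operatorname{res}(V')\le\Big\|\mathsf G-\sum_jy_jz_j^\top\Big\|_F^2=Q\operatorname{res}^*+\sum_j\|\mathsf Gz_j-y_j\|^2 .$$

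Taking expectations proves the lemma. ∎

**Lemma B.2.** *Let $\bar g=\frac1Q\sum_{a=1}^Qg_a$ and $\hat g=y+\Pi_V(\bar g-y)$. Given $x_t$,*

$$\mathbb E\|\hat g-\nabla f(x_t)\|^2\le0.03\,\varepsilon^2 .$$

*Proof.* Consider the span of $\nabla f(x_t)$ and the top $k$ eigenvectors of the covariance at $x_t$. It shows that $\mathbb E\operatorname{res}^*\le\varepsilon^2N_k$. Before the election, $\mathbb E\operatorname{res}(V)\le\mathbb E\|g_1-g_0\|^2\le2\varepsilon^2N$. Applying Lemma B.1 $\tau$ times shows that the final subspace satisfies

$$\mathbb E\operatorname{res}(V)\le2\varepsilon^2N_k+\varepsilon^2+2^{-\tau}\cdot2\varepsilon^2N\le2\varepsilon^2(1+N_k).$$

We have $\hat g-\bar g=(I-\Pi_V)(y-\bar g)$. Given the batch and $V$, this vector has mean zero and second moment at most $\operatorname{res}(V)/Q'$. The total error is therefore at most

$$\frac{\varepsilon^2N}Q+\frac{2\varepsilon^2(1+N_k)}{Q'}\le0.03\,\varepsilon^2 .$$

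In the dense variant $\hat g=\bar g$, and only the first term occurs. ∎

### B.2 The Convergence of ReplaySGD

*Proof of Theorem 4.1.* Apply Lemma 2.1 with $Z$ a sufficiently large constant power of $nKN$. Condition on a schedule for which its conclusion holds. The schedule is independent of the algorithm's randomness.

Put $U^2=400K'(Q+1)\varepsilon^2N$. An iteration *overflows* if $\|g_a-\nabla f(x_t)\|>U/2$ for some $0\le a\le Q$. It has a *tie* if two tickets in one lottery have the same transmitted prefix.

Without overflow, $\operatorname{dist}(g_a,V)\le\|g_a-g_0\|\le U$ and $\|\bar g^{\,i}-y\|\le U$. The number of tickets is then polynomial in $nKN$. In Step 4, we multiply the $X=1+2(k+1)\tau$ coordinates by $10\sqrt X/\varepsilon$ before averaging. They lie in $[-Z,Z]$, and after rescaling the error has norm at most $\varepsilon/10$.

Define an *ideal run* that follows the real one until the first iteration with an overflow or a tie. From that iteration on, it uses the untruncated ticket numbers and exact averages. By Markov's inequality, the ideal run overflows with probability at most $0.01$. Prefixes of $O(\ell_0)$ bits make the probability of a tie in an iteration without overflow at most $0.01$ in total. So the two runs agree with probability at least $0.98$.

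In every iteration of the ideal run, the lotteries have the correct law, and the update direction $\tilde g=y+z$ is within $\varepsilon/10$ of $\hat g$. Lemma B.2 gives $\mathbb E\|\tilde g-\nabla f(x_t)\|^2\le0.08\,\varepsilon^2$. By smoothness,

$$f(x_{t+1})\le f(x_t)-\frac1{2L}\|\nabla f(x_t)\|^2+\frac1{2L}\|\tilde g-\nabla f(x_t)\|^2 .$$

Summing over $t$ yields

$$\frac1{K'}\sum_{t<K'}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2L\Delta}{K'}+0.08\,\varepsilon^2\le0.1\,\varepsilon^2 .$$

The ideal run thus succeeds with probability at least $0.9$. Subtracting the failure probabilities above leaves at least $4/5$.

An iteration consists of Compute$(Q/n+1)$, then $\tau$ pairs of Min$(2k+2)$ and Compute$(2k+2)$, then Compute$(Q')$ and Avg$(X)$. Since $\tau=O(\ell_0)$ and $A=O(\ell_0/\gamma)$, adding their costs gives the stated time.

The dense variant uses one Compute$(Q/n+1)$ and one Avg$(d)$ per iteration. The same proof applies with $Z$ a constant power of $nKNd$. ∎

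**Remark B.3 (Arithmetic cost).** The projections need not be computed in $\mathbb R^d$. A CountSketch matrix with $O(D^2/\eta)$ rows can be applied in time $O(d)$. With probability $1-\eta$, it preserves all squared norms in a given $D$-dimensional subspace within a factor $1\pm\frac12$ [18].

Draw such a matrix from the seed in each iteration, with $D=Q+1$ and $\eta=1/(100K')$, and run Steps 2 and 4 in the sketched inner product. Lemma B.1 holds for any inner product on $\operatorname{span}(g_0,\dots,g_Q)$, so the error bounds change only by constant factors. These are absorbed by enlarging $Q'$ and the precision. If the basis is stored as coefficients of the elected gradients, a node performs $O(d)$ operations per query, plus $\operatorname{poly}(n,K,N)$ per iteration.

### B.3 A Function with a Narrow Descent Path

Fix the constants $r_0=1/100$, $\kappa=r_0/36$ and $\delta=\kappa/6$. Let $\phi$ be the convolution of $t\mapsto\min\{1,3(t-2\delta)_+\}$ with a smooth probability density supported in $[-\delta,\delta]$. Then:

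- $0\le\phi\le1$ and $0\le\phi'\le3$;
- $\phi=0$ on $(-\infty,\delta]$ and $\phi=1$ on $[1/2,\infty)$;
- $\phi(t)\ge\min\{1,3(t-3\delta)_+\}$.

Put $\Phi(t)=\int_0^t\phi$ and $\psi(t)=t-\phi(t)$. We have $\psi(t)\le t$, with equality for $t\le\delta$, and $\psi(t)\le\max\{t-1,\,9\delta-2t\}$ for $t\ge3\delta$. Since $9\delta\le r_0$, it follows that

$$t<\tfrac12\ \Longrightarrow\ \psi(t)\le3\delta,\qquad\qquad t<\tfrac12\text{ and }|\psi(t)|\le r_0\ \Longrightarrow\ |t|\le r_0.\tag{2}$$

Let $\chi$ be smooth and non-increasing, with $\chi=1$ on $(-\infty,1/4]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$.

Let $u_1,\dots,u_P$ be orthonormal. Write $\bar u_p=u_1+\dots+u_p$ and $R=4\sqrt P$. For $x\in\mathbb R^d$, let $t_p=\langle x,u_p\rangle$ and $t_{P+1}=0$, and define

$$S(x)=\sum_{p\le P}\Phi(t_p),\qquad r(x)=x-\sum_{p\le P}\phi(t_p)u_p,\qquad \pi(x)=\min\{p:t_p<\tfrac12\}.$$

The hard function is $F=F_0-F_1$, where

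$$F_0(x)=\tfrac12\|x\|^2-\chi\Big(\frac{\|x\|^2}{R^2}\Big)S(x),\qquad F_1(x)=\kappa\,\chi\Big(\frac{\|r(x)\|^2}{r_0^2}\Big)\,t_{\pi(x)} .$$

The function $F_0$ has a shallow local minimum at each $\bar u_p$. The term $F_1$ tilts it toward the next vector, but only where $\nabla F_0$ is already small.

Let $F^{(p)}$ be the same construction using only $u_1,\dots,u_p$, with the same $R$. Call $x$ *$p$-limited* if either $\|x\|>R$, or both of the following hold:

$$t_j\le\delta\ \text{ for all }j>p,\qquad\qquad\|x-\bar u_p\|>r_0 .$$

**Lemma B.4.** *There is an absolute constant $L_0\ge1$ for which the following hold.*

*(a) $F$ is $L_0$-smooth, and $F(0)-\inf F\le P$.*

*(b) If $t_P<1/2$ or $\|x\|\ge R/2$, then $\|\nabla F(x)\|\ge\kappa/2$.*

*(c) $\nabla F(x)=\beta_0x+\sum_{p=1}^P\beta_pu_p$. The coefficients, given in (3) below, depend only on $\|x\|,t_1,\dots,t_P$, and $|\beta_p|\le2$ for $p\ge1$.*

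*(d) If $x$ is $p$-limited, then $\beta_j=0$ for $j>p$. Moreover, $F$ and $F^{(p)}$ have the same value and the same coefficients $\beta_0,\dots,\beta_p$ at $x$.*

*Proof.* (a) We have $0\le S(x)\le\sqrt P\|x\|$, $\|\nabla S\|\le\sqrt P$ and $\|\nabla^2S\|\le3$. The cutoff $\chi(\|x\|^2/R^2)$ vanishes for $\|x\|\ge R$. Its gradient is $O(1/R)$ and its Hessian is $O(1/R^2)$. Hence $\|\nabla^2F_0\|=O(1)$.

Let $\mathcal N=\{x:\|r(x)\|\le r_0\}$. Since $\langle r(x),u_p\rangle=\psi(t_p)$, (2) shows that on $\mathcal N$ every $t_p$ is within $r_0$ of $0$ or $1$. So $\pi$ is constant near each point of $\mathcal N$, and $|t_{\pi(x)}|\le r_0$ on $\mathcal N$. As $F_1$ vanishes outside the closed set $\mathcal N$, it is smooth.

The Jacobian of $r$ is $I-\sum_p\phi'(t_p)u_pu_p^\top$, which has norm at most 2. Thus $\|\nabla\|r\|^2\|\le4\|r\|$. Also,

$$\|r(x)\|^2=\|x\|^2+\sum_p\big(\psi(t_p)^2-t_p^2\big),$$

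and this function has a bounded Hessian because $(\psi^2)''$ is bounded and the $u_p$ are orthonormal. It follows that $\|\nabla^2F_1\|=O(1)$, and

$$\|\nabla F_1\|\le\kappa+\kappa r_0\cdot2\cdot\frac{4r_0}{r_0^2}=9\kappa=\frac{r_0}4 .$$

Finally, $F(0)=0$ and $F(x)\ge\frac12\|x\|^2-\sqrt P\|x\|-\kappa r_0\ge-P$.

(b) Write $\chi_0,\chi_0'$ for the values of $\chi,\chi'$ at $\|x\|^2/R^2$. Then

$$\nabla F_0=(1+2|\chi_0'|S/R^2)\,x-\chi_0\nabla S .$$

If $\|x\|\ge R/2$, both $\|\nabla F_0\|$ and $\|r\|$ are at least $\|x\|-\sqrt P\ge1$. So $\nabla F_1=0$ and $\|\nabla F\|\ge1$.

If $\|x\|<R/2$, then $\nabla F_0=r$. When $\|r\|\ge r_0/2$, we get $\|\nabla F\|\ge r_0/2-r_0/4\ge\kappa/2$. When $\|r\|<r_0/2$, we have $\nabla F=r-\kappa u_{\pi(x)}$, where $\pi(x)\le P$ because $t_P<1/2$. By (2), the component of $\nabla F$ along $u_{\pi(x)}$ is at most $3\delta-\kappa=-\kappa/2$.

(c) Write $\chi_1,\chi_1'$ for the values of $\chi,\chi'$ at $\|r\|^2/r_0^2$, and let $\omega=2\kappa t_{\pi(x)}\chi_1'/r_0^2$. Differentiation gives

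$$\beta_0=1-\frac{2\chi_0'S}{R^2}-\omega,\qquad
\beta_p=-\chi_0\phi(t_p)-\kappa\chi_1\mathbf 1[p=\pi(x)]+\omega\big(\phi(t_p)+\phi'(t_p)\psi(t_p)\big).\tag{3}$$

Outside $\mathcal N$ we have $\omega=0$. On $\mathcal N$ we have $|\omega|\le4\kappa/r_0=1/9$ and $|\psi(t_p)|\le r_0$. Hence $|\beta_p|\le2$.

(d) If $\|x\|>R$, both functions equal $\frac12\|x\|^2$, with $\beta_0=1$ and all other coefficients zero. Otherwise, $\Phi,\phi,\phi'$ vanish at $t_j$ for $j>p$, so $S(x)$ and $r(x)$ are the same for $F$ and $F^{(p)}$.

If $x\notin\mathcal N$, then $\chi_1=\omega=0$, and the claim follows from (3). If $x\in\mathcal N$, then $\pi(x)\le p$, since otherwise $r(x)=x-\bar u_p$ would have norm greater than $r_0$. So $\pi(x)$ is also the same for both functions, and the claim again follows from (3). ∎

### B.4 A Dataset with a Prescribed Noise Spectrum

Put $P=\lfloor\kappa^2K/(16L_0)\rfloor$, $c_1=\kappa^2/1024$ and $m=\lceil d/8\rceil$. Under the hypotheses of Theorem 4.2, $P\ge2$ and $P+m\le d/4$.

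Fix an integer $k\ge1$ for which $s=\lfloor c_1N_k\rfloor\ge1$. Define weights $a_1\ge\dots\ge a_m\ge0$ by

$$a_j^2=\frac{\min\{\nu_j,\nu_{k+1}\}}{\Xi},\qquad \Xi=\sum_{j\le m}\min\{\nu_j,\nu_{k+1}\}.$$

The summands are non-increasing, and their sum over all $j\le d$ is $k\nu_{k+1}+\varepsilon^2N_k$. So $\Xi$ is at least one eighth of this quantity, and

$$\sum_ja_j^2=1,\qquad a_j^2\le\frac8k,\qquad a_j^2\le\frac{8\nu_j}{\varepsilon^2N_k}.\tag{4}$$

Samples are pairs $\xi=(\xi',\xi'')\in[M_0]\times[s]$, where $M_0=100Pm^2$. The size $M=M_0s$ of the dataset satisfies $\ln M\le\ell$.

For $p=1,\dots,P$, the *stage data* $D_p$ are drawn with fresh randomness. They consist of two independent parts:

- a uniformly random orthonormal system $v_{p,1},\dots,v_{p,m}$ in $E_p=\{u_1,\dots,u_{p-1}\}^\perp$;
- independent uniformly random functions $h_{p,1},\dots,h_{p,m}:[M_0]\to[s]$.

We say that $\xi$ *exposes* the set $J_p(\xi)=\{j:h_{p,j}(\xi')=\xi''\}$. Define

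$$u_p=\sum_ja_jv_{p,j},\qquad \hat u_p(\xi)=s\sum_{j\in J_p(\xi)}a_jv_{p,j}.$$

The $u_p$ are orthonormal, and the mean of $\hat u_p(\xi)$ over the dataset is exactly $u_p$.

To define the oracle $g_F(x,\xi)$, take the expression $\beta_0x+\sum_p\beta_pu_p$ and replace $u_p$ by $\hat u_p(\xi)$ for the *largest* $p\ge1$ with $\beta_p\ne0$, if there is one. Define $g_F^{(p)}$ from $F^{(p)}$ in the same way. Lemma B.4 gives two properties.

**(O1)** At $p$-limited points, $g_F=g_F^{(p)}$ and $F=F^{(p)}$.

**(O2)** The values $g_F^{(p)}(x,\xi)$ and $F^{(p)}(x)$ are determined by the query, by $D_1,\dots,D_{p-1}$, and by the pair $(\langle x,u_p\rangle,\hat u_p(\xi))$.

For (O2), note that $u_p$ is the last vector in $F^{(p)}$, so it is replaced whenever its coefficient is nonzero.

Finally, let $\mu=4\varepsilon/\kappa$ and rescale:

$$f(x)=\frac{\mu^2L_0}{L}\,F\Big(\frac{Lx}{\mu L_0}\Big),\qquad g(x,\xi)=\mu\,g_F\Big(\frac{Lx}{\mu L_0},\xi\Big).$$

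**Lemma B.5.** *With probability at least $0.99$, the pair $(f,g)$ satisfies Assumptions 1–3. At points corresponding to those in Lemma B.4(b), $\|\nabla f\|\ge2\varepsilon$.*

*Proof.* Smoothness, the gap bound and the gradient bound follow from Lemma B.4 and the choices of $P$ and $\mu$. Unbiasedness holds by construction.

For the spectrum, let $\mathsf C_p$ be the covariance, over uniform $\xi$, of the vector $(s\mathbf 1[j\in J_p(\xi)])_{j\le m}$. Its diagonal entries equal $s-1$. Its off-diagonal entry $(j,j')$ is

$$\frac1{M_0}\sum_{\xi'}\big(s\mathbf 1[h_{p,j}(\xi')=h_{p,j'}(\xi')]-1\big),$$

which has mean zero and variance $(s-1)/M_0$. By Markov's inequality, the off-diagonal part has Frobenius norm greater than $s$ with probability at most $m^2/M_0$. So, with probability at least $0.99$, $\mathsf C_p\preceq2sI$ for every $p$.

On this event, the $j$-th eigenvalue of the covariance of $\hat u_p$ is at most $2sa_j^2$ for $j\le m$, and is zero for $j>m$. Since $|\beta_p|\le2$, the $j$-th eigenvalue for $g(x,\cdot)$ is at most

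$$8\mu^2sa_j^2\le\tfrac18\varepsilon^2N_ka_j^2\le\nu_j ,$$

by (4). ∎

From now on we work in the coordinates of $F$.

### B.5 The Hardness of a Single Stage

Fix $p$, condition on $D_1,\dots,D_{p-1}$, and drop the subscript $p$ from $v$, $h$ and $J$. A *$q$-strategy* is a deterministic procedure that makes at most $q$ adaptive queries $(x,\xi)$, each answered by $(\langle x,u_p\rangle,\hat u_p(\xi))$. It *hits* if one of its queries satisfies $\|x-\bar u_p\|\le r_0$.

**Lemma B.6.** *Let $1\le q\le s/16$. For any fixed list of $\mathcal L$ $q$-strategies, the probability that at least one of them hits is at most*

$$\min\{\mathcal L,M^q\}\,e^{-k/32}+\mathcal L\,e^{-d}.$$

*Proof.* Call $J\subseteq[m]$ *heavy* if $\sum_{j\in J}a_j^2\ge1/2$. The set exposed by a strategy is the union of $J(\xi)$ over its queries.

*Step 1: a strategy exposes a heavy set with probability at most $e^{-k/32}$.* Condition on the $v_j$, and reveal $J(\xi)$ after each query. Any possible history is an intersection of conditions on the individual functions $h_j$, so these functions remain independent given the history.

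For an unexposed $j$, the history excludes at most $q$ values of any $h_j(\xi')$. Hence the next query exposes each such $j$ independently, with probability at most $1/(s-q)\le2/s$.

Let $\theta=k/8$. By (4), $\theta a_j^2\le1$, so $e^{\theta a_j^2}-1\le2\theta a_j^2$. Each query therefore multiplies the expectation of $\exp(\theta\sum_{j\text{ exposed}}a_j^2)$ by at most

$$\prod_j\big(1+4\theta a_j^2/s\big)\le e^{4\theta/s}.$$

After $q\le s/16$ queries, this expectation is at most $e^{\theta/4}$. By Markov's inequality, the exposed set is heavy with probability at most $e^{-\theta/4}=e^{-k/32}$.

We may take a union bound over the $\mathcal L$ strategies. Alternatively, if any strategy exposes a heavy set, then so does one of the $M^q$ fixed sequences of $q$ samples, and Step 1 applies to each sequence. This gives the first term of the lemma.

*Step 2: a strategy hits without exposing a heavy set with probability at most $e^{-d}$.* Now condition on the $h_j$ instead. Fix a set $J$ that is not heavy, and condition also on $(v_j)_{j\in J}$. Write

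$$\sum_{j\notin J}a_jv_j=\eta\zeta,\qquad \eta^2=\sum_{j\notin J}a_j^2>\tfrac12 .$$

The vector $\zeta$ is uniform on the unit sphere of $E'=E_p\cap\{v_j:j\in J\}^\perp$, whose dimension is $D\ge3d/4$.

Modify the strategy so that it stops before any query with $J(\xi)\not\subseteq J$. If the original strategy hits and exposes exactly $J$, the modified one also hits. The modified strategy learns about $\zeta$ only through the numbers $\langle x,\zeta\rangle$.

Apply Gram–Schmidt to the projections of its query points onto $E'$. Insert an arbitrary new direction whenever a projection is dependent on the earlier ones, or the strategy has stopped. This gives orthonormal vectors $e_1,\dots,e_q$, where $e_i$ is determined by $\langle e_1,\zeta\rangle,\dots,\langle e_{i-1},\zeta\rangle$. Given these numbers, the remaining component of $\zeta$ is uniform on a sphere. By induction, $(\langle e_i,\zeta\rangle)_{i\le q}$ has the law of the first $q$ coordinates of a uniform unit vector in $\mathbb R^D$.

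Consequently, the squared distance from $\zeta$ to $\operatorname{span}(e_1,\dots,e_q)$ has the law of $Y_1/(Y_1+Y_2)$, where $Y_1\sim\chi^2_{D-q}$ and $Y_2\sim\chi^2_q$ are independent. Here $q\le N/16\le d/8$, so $D-q\ge5d/8$.

The projection of $\bar u_p$ onto $E'$ is $\eta\zeta$. A hit therefore forces this squared distance to be at most $r_0^2/\eta^2\le2r_0^2$, which implies $Y_1\le4r_0^2Y_2$. The probability of that event is at most

$$\mathbb E\exp\Big(\frac{Y_2}4-\frac{Y_1}{16r_0^2}\Big)=2^{q/2}\Big(1+\frac1{8r_0^2}\Big)^{-(D-q)/2}\le2^{d/16}\,1251^{-5d/16}\le e^{-2d}.$$

There are at most $2^m\le e^d$ sets $J$, which proves Step 2. A union bound over the strategies gives the second term. ∎

### B.6 The Lower Bound

We fix the protocol's randomness and the schedule, both of which are independent of the instance. Divide the first $(P-1)w$ steps into $P-1$ *windows* of $w$ steps each.

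In the *hybrid run*, queries in window $p$ are answered using $g_F^{(p)}$ and $F^{(p)}$. In this run, all states at the start of window $p$ are functions of $D_1,\dots,D_{p-1}$.

Say that the schedule has a *$(q,\mathcal L)$-cover* if, for each $p$, there is a list of at most $\mathcal L$ $q$-strategies, determined by $D_1,\dots,D_{p-1}$, such that every query of the hybrid run in window $p$ is made by one of them.

**Lemma B.7.** *Suppose that the schedule has a $(q,\mathcal L)$-cover, where $16q\le c_1N_k$ and $wH\le nN$. Suppose also that the bound in Lemma B.6 is at most $1/(100P)$. Then the protocol succeeds within $(P-1)w$ steps with probability at most $0.02$ over the instance.*

*Proof.* By Lemma B.6, with probability at least $0.99$ there is no $p$ for which a hybrid query in window $p$ comes within $r_0$ of $\bar u_p$.

Next, let $x$ be a hybrid query in window $p$, or the hybrid output, in which case we put $p=P-1$. For $j>p$, the point $x$ is determined by $D_1,\dots,D_{j-1}$. Given these data, $u_j$ is a uniform unit vector in a space of dimension at least $d/2$. If $\|x\|\le R$, the standard spherical cap bound gives

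$$\Pr[\langle x,u_j\rangle>\delta]\le\exp\Big(-\frac{d\delta^2}{4R^2}\Big)=\exp\Big(-\frac{d\delta^2}{64P}\Big).$$

There are at most $P(PnN+1)$ pairs $(x,j)$. Since $d\ge CK\ell$, none of these events occurs with probability at least $0.99$.

Outside both bad events, every hybrid query in window $p$ is $p$-limited. By (O1) and induction over the queries, the true run coincides with the hybrid run. Its output satisfies $\|x\|>R$ or $t_P\le\delta$, so by Lemmas B.4(b) and B.5 the protocol does not succeed. ∎

*Proof of Theorem 4.2.* We construct three covers, one for each term of the bound. By (O2), a strategy can simulate the hybrid oracle. It may also use the states of all nodes at the start of the window.

*Cover 1: total work.* Take $k=\ell$ and $w=\lfloor c_1N_\ell/(16H)\rfloor\ge1$. A single strategy simulates the entire window with $q=wH$ queries. The bound of Lemma B.6 is $e^{-\ell/32}+e^{-d}$. The windows together span parallel time $\Omega(KN_\ell/(nH))$.

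*Cover 2: depth.* Take $k=\ell$ and $w=\lceil n/64\rceil$. The *past* of a step is the smallest set of steps in its window that contains it and is closed under adding earlier steps that share a node with a member.

Explore the past backwards in time. While it contains fewer than $\ell$ steps, it involves at most $\ell$ nodes. By regularity, the next earlier step then joins it with probability at most $2\ell/n$. So the past reaches size $\ell$ with probability at most

$$\binom{w-1}{\ell-1}\Big(\frac{2\ell}n\Big)^{\ell-1}\le\Big(\frac{4e}{64}\Big)^{\ell-1}.$$

With probability at least $0.99$ over the schedule, all pasts in all windows are smaller than this. For each step of the window, one strategy simulates its past. This is a cover with $q=H\ell$ and $\mathcal L\le n$. The assumption on $H$ gives $16q\le c_1N_\ell$. The bound of Lemma B.6 is at most $n(e^{-\ell/32}+e^{-d})$. The windows span parallel time $\Omega(K)$.

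*Cover 3: communication.* Let $W=\lfloor c_2\Lambda/\ell\rfloor$, where $c_2=c_1/512$. If $W<\ell$, then $\Lambda=O(\ell^2)$ and Cover 2 already accounts for the last term. So assume $W\ge\ell$, and take

$$w=nW,\qquad q=4WH,\qquad b=4WB,\qquad k=256\,W\ell\min\{B,H\}.$$

Since $k/\min\{B,H\}\le\Lambda/2$, the definition of $\Lambda$ forces $N_k/H\ge\Lambda/2$. Hence

$$16q\le64c_2\Lambda H\le c_1N_k .$$

Since $\Lambda\le d/B$, we also have $b\le d/2$.

A given node takes part in each step with probability $2/n$. By Chernoff's bound, it takes part in more than $4W$ steps of a window with probability at most $e^{-2W/3}$. So, with probability at least $0.99$, every node makes at most $q$ queries and receives at most $b$ bits in every window.

For each node and each string in $\{0,1\}^b$, define a strategy that runs the node from its state at the start of the window, reading all incoming messages from the string. The string that the node actually receives reproduces its queries. This is a cover with $\mathcal L=n2^b$. Using $\ln M\le\ell$, we get

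$$\min\{\mathcal L,M^q\}\le n\,e^{\min\{b,\,q\ell\}}\le n\,e^{k/64}.$$

The bound of Lemma B.6 is therefore at most $n(e^{-k/64}+e^{-d/2})\le n(e^{-\ell}+e^{-d/2})$. The windows span parallel time $(P-1)W=\Omega(K\Lambda/\ell)$.

*Conclusion.* In all three cases $wH\le nq\le nN$. For large $C_0$ and $C$, the bound of Lemma B.6 is at most $1/(100P)$. Lemma B.7 thus applies, and within the stated time the protocol succeeds with probability at most $0.03$ over the instance, the schedule and its own randomness.

By Lemma B.5, the instance is valid with probability at least $0.99$. So on some valid instance the success probability is less than $2/3$. Each of the three times is therefore a lower bound, and so is their average. ∎

**Remark B.8 (Replay is necessary).** Suppose that the oracle draws a fresh uniform sample for each of the $H$ query slots of a step, so that nodes cannot choose their samples. Condition on these samples together with the schedule. In Cover 3, all strategies of one node then draw on the same fixed list of at most $q$ samples. The first term of Lemma B.6 improves to $ne^{-k/32}$.

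We may therefore take $k=\ell$ and $W=\lfloor c_2\min\{d/B,N_\ell/H\}\rfloor$, again using Cover 2 if $W<\ell$. The resulting lower bound is $\Omega(K\min\{d/B,N_\ell/H\}/\ell)$, even when the noise has rank $2\ell$.

### B.7 Proof of Corollary 4.4

Constants in this proof may depend on $\alpha$. We have $N_k=O(N(k+1)^{1-\alpha})$ for all $k$, and $N_k=\Omega(N(k+1)^{1-\alpha})$ for $k\le d/2$.

Put $b=\min\{B,H\}$ and $k_0=(nb)^{1/\alpha}$, so that $1\le k_0\le N\le d$. Since $H=N/n$, the choice $k=\lfloor k_0\rfloor$ gives $k/b+N_k/H=O(k_0/b)$.

Conversely, if $k\ge k_0/2$, then $k/b\ge k_0/(2b)$. If $k<k_0/2$, then $N_k/H=\Omega(nk_0^{1-\alpha})=\Omega(k_0/b)$. The inner minimum in (1) is therefore

$$\Theta(k_0/b)=\Theta\big((n/b^{\alpha-1})^{1/\alpha}\big),$$

and Corollary 4.3 completes the proof. ∎
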